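# The Limits of the ℓ₁ Data Term in Partial Convolution Deblurring: Lower Bounds over All Regularizers under Salt-and-Pepper Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** The partial convolution model of Shen and Ji minimizes total variation plus an $\ell_1$ misfit on a set $\Omega$ of $L$ retained entries. We ask how far it can be improved by an arbitrary regularizer, convex or not, that does not depend on the observed values. The retained entries are independently clean with probability $q$, and otherwise white or black in proportions $\theta$ and $1-\theta$. For fixed $\theta\in(0,1)$, $q\to0$ and $q^2L\to\infty$, a convex family of images can be restored exactly with probability tending to one only if its dimension is at most $(1+o(1))q^2L/(2\pi\theta(1-\theta))$. This holds for every blur and every $\Omega$, and the constant is attained when the partial convolution matrix has full row rank. For finite families whose blurred differences are spread out and nearly equal in size, we find a sharp threshold as $q\to0$, above which even approximate restoration fails. We also find the order of the best mean square error for images of bounded variation, when $\Omega$ is random and not too sparse, the blur is narrow, and both impulse probabilities are bounded below. All three limits are governed by $q^2L$, although about $qL$ clean entries are available.

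**Keywords:** partial convolution, impulsive noise, $\ell_1$ fidelity, total variation, lower bound, phase transition.

**AMS classification (2010):** 94A08, 62C20, 90C26

## 1 Introduction

We study the restoration of a blurred image from entries of which many are impulses. Let $\bar x\in\mathbb R^N$ be the image, $K$ the blurring matrix and $\Omega$ a set of $L$ entries. Write $B=P_\Omega K\in\mathbb R^{L\times N}$ and assume $B\bar x\in[0,1]^L$. The observation $f$ has independent entries

$$
f_i=\begin{cases}(B\bar x)_i&\text{with probability } q,\\ 1&\text{with probability } p_+=(1-q)\theta,\\ 0&\text{with probability } p_-=(1-q)(1-\theta),\end{cases}\tag{1.1}
$$

where $q,\theta\in(0,1)$.

Shen and Ji [18] select $\Omega$ in a detection stage, and then apply a linearized ADMM to

$$
\textbf{Partial TVL1 model}\qquad \min_x\ \mathrm{TV}(x)+\mu\|Bx-f\|_1,\qquad \mathrm{TV}(x)=\sum_i\|D_ix\|_2. \tag{1.2}
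$$

In their notation $q=1-\mathtt{RC}$, where $\mathtt{RC}$ is the ratio of corrupted entries in $\Omega$. If nothing is discarded, (1.2) is the usual TVL1 model and $q=1-\mathtt{NR}$, where $\mathtt{NR}$ is the noise ratio. Equation (1.1) is the conditional law given $\Omega$ if the first stage keeps entries independently, with probabilities that depend only on whether they are clean, white or black.

According to [18], the TVL1 model deteriorates when the noise ratio is high or the noise is biased ($\theta\ne1/2$), while (1.2) still works at $\mathtt{RC}=0.6$. The failure at high noise is attributed there to the $\ell_1$ term. Experiments with total variation cannot show whether a better regularizer would remove it. We therefore consider

$$
\textbf{General L1 model}\qquad \hat x(f)\in\arg\min_x\ J(x)+\|Bx-f\|_1. \tag{1.3}
$$

A *regularizer* is any $J:\mathbb R^N\to\mathbb R\cup\{+\infty\}$, not identically $+\infty$, for which the minimum is attained for all $f\in[0,1]^L$. Ties are broken by any fixed rule. The function $J$ may be nonconvex or discontinuous. It may depend on $K,\Omega,q,\theta$ and the class of images, but not on $f$. The choice $J=\mathrm{TV}/\mu$ gives (1.2).

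We prove three lower bounds that hold for all regularizers, each with a matching construction.

1. **Finite families (Theorem 3.1).** Suppose the pairwise differences of $M$ blurred images have $\ell_1$ norm about $\Delta$ and $\ell_2$ norm about $\delta$, and are spread over many entries. As $q\to0$ and $M\to\infty$, the threshold is
$$\log M=\frac{q^2}{4\theta(1-\theta)}\,\frac{\Delta^2}{\delta^2}.$$
Below it, some regularizer is exact. Above it, every regularizer makes an error of at least order $\delta$ on most of the family.

2. **Convex families (Theorem 3.2).** As $q\to0$ and $q^2L\to\infty$, exact restoration requires dimension at most $(1+o(1))q^2L/(2\pi\theta(1-\theta))$. The constant is attained if $B$ has rank $L$.

3. **Bounded variation (Theorem 4.1).** For $n\times n$ images with $\mathrm{TV}\le n$ and a random $\Omega$ of density $\rho$, the best worst-case mean square error has order $\sqrt{\log(n\kappa)}/(n\kappa)$, where $\kappa=q\sqrt\rho$. Here $n\kappa$ is large, $p_\pm$ are bounded below, the blur is narrow and $\rho$ is not too small.

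These limits come from the data term. Rules that first discard the entries equal to 0 or 1 do better in all three settings. In the first two results, a known bias *raises* the threshold.

Section 2 reviews related work and the tools we use. Section 3 proves the first two results. Section 4 treats random textures and images of bounded variation, and Section 5 concludes.

## 2 Brief review on existing results

The ability of nonsmooth data terms to reject outliers was analyzed by Nikolova [17], and the two-stage approach to deblurring is due to Cai, Chan and Nikolova [1]. Error bounds are known for $\ell_1$ fitting in inverse problems [11], quantile total variation denoising [14], and total variation completion from random pixels [2]. These are guarantees for given regularizers, and do not limit what another regularizer could do.

Wright and Ma [19] showed that, for suitable random designs, $\ell_1$ minimization corrects any fixed fraction of errors with random signs. For Gaussian subspaces the exact threshold is the Donoho–Tanner curve [8], and convex regularizers with Gaussian measurements are treated in [10]. For $\theta=1/2$ and $q\to0$, that curve gives the dimension $2q^2L/\pi$. Theorem 3.2 shows that no other subspace, forward matrix or regularizer improves on it in this limit.

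The closest lower bounds that we know are of three kinds.

- The factor $q^2$ appears in classification with noisy labels [15] and in regression with oblivious outliers and noisy inliers [9]. There it is a limit on information, which is not the case for (1.1).
- For noiseless regression with oblivious outliers, a quadratic dependence on $1/q$ is proved in [6] for efficient statistical query algorithms. Our bounds place no restriction on computing time.
- Celentano and Montanari [3] prove a barrier for convex penalties in least squares with Gaussian designs. We allow nonconvex penalties and deterministic matrices.

If the output is forced to lie in a given finite family, (1.3) is a mismatched decoder in the sense of [16]. The further issue in Theorem 3.1 is that $J$ may allow approximate outputs which adapt to the noise. The constructions below are standard. The contribution is the converses over all regularizers.

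We use three known inequalities.

**Talagrand's inequality** [12, Corollary 4.7]. Let $\xi$ have independent coordinates. Suppose that for each $\xi$ there is $\alpha\ge0$ with $\|\alpha\|_2\le\lambda$ such that $G(\xi')\le G(\xi)+\sum_{i:\xi_i'\ne\xi_i}\alpha_i$ for all $\xi'$. Then

$$
\mathbb P(|G-\operatorname{med}G|\ge t)\le4e^{-t^2/(4\lambda^2)}. \tag{2.4}
$$

**Bernstein's inequality.** Let $S$ be a sum of independent centered variables, each bounded in modulus by $a$, and let $\operatorname{Var}S\le v$. Then

$$
\mathbb P(S>\sqrt{2vt}+at)\le e^{-t}. \tag{2.5}
$$

**The $L^1$ Berry–Esseen inequality** [5]. For the same $S$, a standard normal $Z$ and every 1-Lipschitz $\varphi$,

$$
|\mathbb E\varphi(S)-\mathbb E\varphi(\sqrt{\operatorname{Var}S}\,Z)|\le Ca, \tag{2.6}
$$

with an absolute constant $C$.

## 3 Our results

Encode the noise by $\xi_i=0,1,-1$ for a clean, white or black entry. Put

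$$
b=\mathbb E\xi_i,\quad \zeta=\xi-b\mathbf 1,\quad \sigma^2=\operatorname{Var}\xi_i,\quad \sigma_0^2=4\theta(1-\theta),\quad \|v\|_{\mathcal C}=\sum_{i\in\mathcal C}|v_i|,
$$

where $\mathcal C=\{i:\xi_i=0\}$. If $f$ is produced from $y=B\bar x$ and $y'\in[0,1]^L$, then

$$
\|y'-f\|_1-\|y-f\|_1=\|y'-y\|_{\mathcal C}-\langle\xi,y'-y\rangle. \tag{3.7}
$$

In this section $B$ is an arbitrary matrix. We consider sequences of problems with $\theta$ fixed and $q\to0$, so that $\sigma\to\sigma_0$.

### 3.1 Finite families

Let $x^1,\dots,x^M$ be images with $y^l=Bx^l\in[0,1]^L$. Suppose that for $l\ne j$,

$$
0<\delta_-\le\|y^l-y^j\|_2\le\delta_+,\qquad \Delta_-\le\|y^l-y^j\|_1\le\Delta_+,\qquad \|y^l-y^j\|_\infty\le\gamma,
$$

and that

$$
M\to\infty,\qquad \delta_+=O(\delta_-),\qquad \gamma\sqrt{\log M}=o(\delta_-). \tag{3.8}
$$

The first lemma is a Sudakov minoration for bounded variables (see [13]) with the sharp constant. Its proof adapts the interpolation in [4].

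**Lemma 3.1** *Under (3.8), $\ \mathbb E\max_l\langle\zeta,y^l\rangle\ge(1-o(1))\,\sigma_0\delta_-\sqrt{\log M}$.*

**Proof:** Let $\beta>0$ and $X_l=\langle\zeta,y^l\rangle$. Independently of $\zeta$, let $Z_l$ be independent centered normal variables of variance $v=\frac12e^{-2\beta\gamma}\sigma^2\delta_-^2$. Define

$$
\phi(t)=\mathbb E\log\sum_l\exp\big(\beta\sqrt t\,X_l+\beta\sqrt{1-t}\,Z_l\big),\qquad 0\le t\le1.
$$

Let $\omega_l$ be the terms of this sum, normalized to add up to one. Let $u_i$ and $V_i$ be the mean and variance of $(y_i^l)_l$ under the weights $\omega$. Then $\partial u_i/\partial\zeta_i=\beta\sqrt t\,V_i$.

The variable $\zeta_i$ lies in an interval of length 2. Moving it within this interval changes each weight, and hence $V_i$, by a factor between $e^{-2\beta\gamma}$ and $e^{2\beta\gamma}$. Let $\underline V_i$ be the minimum of $V_i$ over the interval. Then $u_i-\beta\sqrt t\,\underline V_i\zeta_i$ is nondecreasing in the centered variable $\zeta_i$, so

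$$
\mathbb E\zeta_iu_i\ge\beta\sqrt t\,\sigma^2e^{-2\beta\gamma}\,\mathbb EV_i.
$$

Moreover,

$$
\sum_iV_i=\frac12\sum_{l,j}\omega_l\omega_j\|y^l-y^j\|_2^2\ge\frac{\delta_-^2}{2}\Big(1-\sum_l\omega_l^2\Big).
$$

Gaussian integration by parts now gives, for $0<t<1$,

$$
\phi'(t)=\frac{\beta}{2\sqrt t}\sum_i\mathbb E\zeta_iu_i-\frac{\beta^2v}{2}\,\mathbb E\Big(1-\sum_l\omega_l^2\Big)\ge0.
$$

From $\phi(1)\ge\phi(0)$ we obtain

$$
\mathbb E\max_lX_l\ge\mathbb E\max_lZ_l-\frac{\log M}{\beta}=(1-o(1))\sqrt{2v\log M}-\frac{\log M}{\beta}.
$$

Take $\beta^2=\sqrt{\log M}/(\gamma\delta_-)$. By (3.8), $\beta\gamma\to0$ and $\beta^{-1}\log M=o(\delta_-\sqrt{\log M})$. □

The next lemma shows that, near a given image, any regularizer acts almost as an additive constant.

**Lemma 3.2** *Let $f$ be produced from $y\in[0,1]^L$ by the noise $\xi$. Suppose the regularizer $J$ is finite at some $x$ with $\|Bx-y\|_2\le r$. Then*

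$$
G(\xi)=\inf\{J(x)+\|Bx-f\|_1-\|y-f\|_1:\ \|Bx-y\|_2\le r\}
$$

*is finite, and $\mathbb P(|G-\operatorname{med}G|\ge t)\le4e^{-t^2/(16r^2)}$.*

**Proof:** The infimum is finite because (1.3) has a finite minimum. For fixed $x$, put $e=Bx-y$. The term $|(Bx)_i-f_i|-|y_i-f_i|$ depends on the noise only through $\xi_i$ and has modulus at most $|e_i|$.

Given $\xi$, take a minimizing sequence along which $e$ converges. Its limit satisfies $\|e\|_2\le r$ and

$$
G(\xi')\le G(\xi)+\sum_{i:\xi'_i\ne\xi_i}2|e_i|\qquad\text{for all }\xi'.
$$

Apply (2.4) with $\lambda=2r$. □

Write $\mathbb P_l$ for probability when the true image is $x^l$.

**Theorem 3.1** *Let $q\to0$, assume (3.8), and fix $\eta\in(0,1)$.*

*(a) If $\sigma_0\delta_+\sqrt{\log M}\le(1-\eta)\,q\Delta_-$, then some regularizer satisfies $\min_l\mathbb P_l(\hat x=x^l)\to1$.*

*(b) If $q\Delta_+\le(1-\eta)\,\sigma_0\delta_-\sqrt{\log M}$, then from some point of the sequence on, every regularizer satisfies*

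$$
\frac1M\sum_{l=1}^M\mathbb P_l\Big(\|B(\hat x-x^l)\|_2\le\frac{\eta\sigma_0\delta_-}{50}\Big)\le M^{-c}.
$$

*Here $c>0$ depends only on $\eta$, $\theta$ and the bound on $\delta_+/\delta_-$.*

**Proof:** Put $T=\sigma_0\delta_-\sqrt{\log M}$. For fixed $l$, inequality (2.5) shows that with probability at least $1-2/M$,

$$
\max_j\Big|\,\|y^j-y^l\|_{\mathcal C}-q\|y^j-y^l\|_1\Big|\le2\delta_+\sqrt{q\log M}+4\gamma\log M=o(T). \tag{3.9}
$$

(a) Let $J(x^j)=b\langle\mathbf 1,y^j\rangle$, and $J=+\infty$ elsewhere. By (3.7), the objective at $x^j$ minus that at the true image $x^l$ equals

$$
\|y^j-y^l\|_{\mathcal C}-\langle\zeta,y^j-y^l\rangle.
$$

By Jung's theorem, the convex hull of the $y^j$ contains a point $z$ with $\|y^j-z\|_2\le\delta_+/\sqrt2$ for all $j$. It also satisfies $\|y^j-z\|_\infty\le\gamma$. Using (2.5) with $t=\log M+\sqrt{\log M}$, we get, with probability tending to one,

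$$
\max_j\langle\zeta,y^j-z\rangle\le(1+o(1))\sigma_0\delta_+\sqrt{\log M}.
$$

By Chebyshev's inequality, $\langle\zeta,y^l-z\rangle=o(T)$ in probability. Together with (3.9), this makes the objective difference positive for every $j\ne l$. All estimates are uniform in $l$.

(b) Put $r=\eta\sigma_0\delta_-/50$. Call $j$ *active* if $J$ is finite at some $x$ with $\|Bx-y^j\|_2\le r$. Inactive indices have success probability zero. We may therefore assume that more than $m=\lceil M^{1-\eta/4}\rceil$ indices are active.

Produce all observations $f^j$ from the same noise $\xi$. For active $j$, let $G_j$ be the function of Lemma 3.2 and $g_j$ a median. Taking $t=6r\sqrt{\log M}$ there gives, with probability at least $1-4/M$,

$$
|G_j-g_j|\le\eta T/8\qquad\text{for all active }j. \tag{3.10}
$$

Let $A$ consist of the $m$ active indices with the smallest values of $g_j-b\langle\mathbf 1,y^j\rangle$. This set is deterministic. Fix an active $l\notin A$.

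Suppose $\|B\hat x(f^l)-y^l\|_2\le r$. Then the minimum in (1.3) equals $G_l+\|y^l-f^l\|_1$. Since $\|f^j-f^l\|_1=\|y^j-y^l\|_{\mathcal C}$, comparison with the points that define $G_j$ yields

$$
G_l+\|y^l-f^l\|_1\le G_j+\|y^j-f^j\|_1+\|y^j-y^l\|_{\mathcal C}.
$$

We also have $\|y^l-f^l\|_1-\|y^j-f^j\|_1=\langle\xi,y^j-y^l\rangle$. By the choice of $A$, every $j\in A$ therefore satisfies

$$
\langle\zeta,y^j-y^l\rangle\le(G_j-g_j)-(G_l-g_l)+\|y^j-y^l\|_{\mathcal C}.
$$

On the events (3.9) and (3.10), success thus implies

$$
Y:=\max_{j\in A}\langle\zeta,y^j-y^l\rangle\le\big(1-\tfrac34\eta+o(1)\big)T. \tag{3.11}
$$

Lemma 3.1, applied to $A$, gives $\mathbb EY\ge(1-\eta/4)T$ eventually. Inequality (2.4) applies to $-Y$ with $\lambda=2\delta_+$. In particular, the mean and median of $Y$ differ by $O(\delta_+)=o(T)$. Hence (3.11) has probability at most

$$
4\exp\Big(-\frac{(\eta T/4)^2}{16\delta_+^2}\Big)\le4M^{-c'}.
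$$

The average success probability is at most $m/M+6/M+4M^{-c'}$, which proves (b). □

When $\delta_+/\delta_-\to1$ and $\Delta_+/\Delta_-\to1$, the two parts meet at the threshold stated in Section 1. By a union bound, failure in (b) persists if one tries $o(M^c)$ regularizers or parameter values and an oracle selects the best output.

### 3.2 Convex families

For exact restoration, no assumption on the shape of the blurred images is needed. The following estimate holds for every subspace, including those concentrated on few coordinates.

**Lemma 3.3** *Let $\Pi$ be an orthogonal projector of rank $d$ in $\mathbb R^L$ and let $0<\varepsilon<1$. With an absolute constant $C$,*

$$
\mathbb E\|\Pi\zeta\|_1\le\big(\sigma\sqrt{2/\pi}+C\varepsilon\big)\sqrt{Ld}+d/\varepsilon.
$$

**Proof:** For a standard normal $Z$ and real $t$, we claim

$$
\mathbb E|Z+t|\le\sqrt{(2/\pi)(1+2t^2)}. \tag{3.12}
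$$

If $t^2\le4$, this follows from $\mathbb E|Z+t|=\mathbb E\max(|Z|,|t|)\le\sqrt{2/\pi}\,(1+t^2/2)$. If $t^2\ge4$, it follows from $\mathbb E|Z+t|\le\sqrt{1+t^2}$.

Let $H=\{i:\Pi_{ii}>\varepsilon^2\}$. For $i\in H$ we have $\mathbb E|(\Pi\zeta)_i|\le\sqrt{\Pi_{ii}}\le\Pi_{ii}/\varepsilon$. These indices contribute at most $d/\varepsilon$.

For $i\notin H$, write $(\Pi\zeta)_i=U_i+R_i$, where $R_i=\sum_{j\in H}\Pi_{ij}\zeta_j$. Since $|\Pi_{ij}|\le\sqrt{\Pi_{ii}\Pi_{jj}}$, the summands of $U_i$ are bounded by $2\varepsilon\sqrt{\Pi_{ii}}$. Condition on $R_i$ and apply (2.6), (3.12) and Jensen's inequality:

$$
\mathbb E|(\Pi\zeta)_i|\le\sqrt{(2/\pi)(\mathbb EU_i^2+2\,\mathbb ER_i^2)}+C\varepsilon\sqrt{\Pi_{ii}}.
$$

Because $\sum_i\Pi_{ij}^2=\Pi_{jj}$,

$$
\sum_{i\notin H}(\mathbb EU_i^2+2\,\mathbb ER_i^2)=\sigma^2\sum_{i\notin H}\Big(\Pi_{ii}+\sum_{j\in H}\Pi_{ij}^2\Big)\le\sigma^2d.
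$$

The Cauchy–Schwarz inequality completes the proof. □

Call a set $\mathcal X$ with $B\mathcal X\subset[0,1]^L$ *restorable* if, along the sequence of problems, some regularizer satisfies $\inf_{\bar x\in\mathcal X}\mathbb P(\hat x=\bar x)\to1$.

**Theorem 3.2** *Let $q\to0$ and $q^2L\to\infty$, and put*

$$
d_*=\frac{q^2L}{2\pi\theta(1-\theta)}.
$$

*(a) Every restorable convex set has dimension at most $(1+o(1))d_*$.*

*(b) If $B$ has rank $L$, then for each fixed $\eta\in(0,1)$ there is a restorable convex set of dimension $\lfloor(1-\eta)d_*\rfloor$.*

**Proof:** (a) Let $\mathcal X$ be restorable and convex, of dimension $d\ge1$. Two images with the same $Bx$ cannot both be returned with probability above $1/2$. So $B$ is eventually injective on $\mathcal X$, and $\mathcal Y=B\mathcal X$ has dimension $d$. Let $W$ be the direction space of $\mathcal Y$ and $\Pi$ the projector onto $W$.

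Define $\tilde J(Bx)=J(x)$ for $x\in\mathcal X$. Each such $x$ solves (1.3) for some $f$. Hence $\tilde J$ is finite and $\tilde J(y)-\tilde J(y')\le\|y-y'\|_1$ on $\mathcal Y$. By Rademacher's theorem, $\tilde J$ is differentiable at some relative interior point $\bar y=B\bar x$.

Let $E$ be the event that this $\bar x$ is restored. On $E$, compare $\bar y$ with $\bar y+tv$ by (3.7) and let $t\downarrow0$. This gives

$$
\langle\zeta+g,v\rangle\le\|v\|_{\mathcal C}\qquad\text{for all }v\in W, \tag{3.13}
$$

where $g=b\Pi\mathbf 1-\nabla\tilde J(\bar y)\in W$ is deterministic.

First take $v=g$ and integrate over $E$. We get $\mathbb P(E)\|g\|_2^2\le(1+q\sqrt L)\|g\|_2$, so $\|g\|_2=O(q\sqrt L)$.

Next take $v=\Pi\zeta$. Then

$$
\mathbb E\big[1_E\|\Pi\zeta\|_2^2\big]\le\|g\|_2+\mathbb E\|\Pi\zeta\|_{\mathcal C}.
$$

The quadratic form $\|\Pi\zeta\|_2^2$ has mean $\sigma^2d$ and variance $O(d)$. Since $\mathbb P(E)\to1$, the left side is $(\sigma_0^2+o(1))d$.

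Setting $\xi_i=0$ changes $(\Pi\zeta)_i$ by at most $\Pi_{ii}$. Therefore $\mathbb E\|\Pi\zeta\|_{\mathcal C}\le q(\mathbb E\|\Pi\zeta\|_1+d)$. Lemma 3.3 with $\varepsilon=\sqrt q$ now gives

$$
(\sigma_0^2-o(1))\,d\le\big(\sigma_0\sqrt{2/\pi}+o(1)\big)\,q\sqrt{Ld}+O(q\sqrt L).
$$

As $q\sqrt L\to\infty$, it follows that $d\le(1+o(1))\,2q^2L/(\pi\sigma_0^2)=(1+o(1))d_*$.

(b) Let $d=\lfloor(1-\eta)d_*\rfloor$ and let $\Gamma$ be an $L\times d$ standard Gaussian matrix. Let $\mathcal X$ be the image of $(\frac12\mathbf 1+\operatorname{range}\Gamma)\cap[0,1]^L$ under a linear right inverse of $B$. Put $J(x)=b\langle\mathbf 1,Bx\rangle$ on $\mathcal X$ and $J=+\infty$ elsewhere. By (3.7), every image of $\mathcal X$ is restored if

$$
\|\Gamma^T\zeta\|_2<\min_{\|z\|_2=1}\|\Gamma z\|_{\mathcal C}. \tag{3.14}
$$

The left side is $(1+o(1))\sigma_0\sqrt{Ld}$ in probability. Given $\mathcal C$, symmetrization and contraction [13] yield

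$$
\mathbb E\sup_{\|z\|_2=1}\Big|\,\|\Gamma z\|_{\mathcal C}-\sqrt{2/\pi}\,|\mathcal C|\Big|\le4\sqrt{|\mathcal C|\,d}.
$$

Since $d=o(qL)$, the right side of (3.14) is $(1+o(1))\sqrt{2/\pi}\,qL$ in probability. So (3.14) holds with probability tending to one. By Fubini's theorem, we can fix matrices $\Gamma$ of rank $d$ for which this remains true. □

For comparison, a point of a generic affine subspace of dimension $(1-\eta)qL$ is determined by its clean entries with probability tending to one. If its entries lie in $(0,1)$, the clean ones can be recognized. The $\ell_1$ data term thus costs a factor of order $q$ in dimension.

## 4 Examples in image restoration

### 4.1 Preparation

From now on, images are $n\times n$ with circular boundary conditions, and $N=n^2$. The matrix $K$ is convolution with a nonnegative kernel $k$ of sum one, supported in $[-w,w]^2$. In particular $\|B\|_2\le1$.

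### 4.2 Basic example with high noise ratios

Fix $k$, and let $q\to0$, $M\to\infty$ and $\log M=o(L)$. Draw $M$ images whose pixels are independently $1/4$ or $3/4$ with equal probability. Every entry of $y^l-y^j$, $l\ne j$, has the same law. Let $D$ be a variable with this law.

The quantities $\|y^l-y^j\|_1$ and $\|y^l-y^j\|_2^2$ depend on $O(L)$ pixels, each of which changes them by at most $1/2$. By the bounded differences inequality, we can fix a family in which all pairs satisfy

$$
\|y^l-y^j\|_1=(1+o(1))L\,\mathbb E|D|,\qquad \|y^l-y^j\|_2^2=(1+o(1))L\,\mathbb ED^2.
$$

Then (3.8) holds with $\gamma=1/2$, and Theorem 3.1 gives the sharp threshold

$$
\log M=\frac{(\mathbb E|D|)^2}{\mathbb ED^2}\cdot\frac{q^2L}{4\theta(1-\theta)}.
$$

Now consider the rule that discards the entries equal to 0 or 1 and returns a member of the family that matches the rest. Two members differ in at least $2\Delta_-$ observed entries, so this rule fails with probability at most $Me^{-2q\Delta_-}$.

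For instance, let $L=N$, $q=N^{-1/3}$ and $\log M\sim N^{1/2}$. The rule is exact with probability tending to one. Every model (1.3) has mean square error bounded away from zero, with average probability tending to one.

### 4.3 Error as the noise ratio and the ratio of corrupted entries vary

Let $\Omega$ contain each pixel independently with probability $\rho\in(0,1]$. Define

$$
\mathcal B=\{x\in[\tfrac14,\tfrac34]^N:\mathrm{TV}(x)\le n\},\qquad \mathcal R=\inf_J\sup_{\bar x\in\mathcal B}\ n^{-2}\,\mathbb E\|\hat x-\bar x\|_2^2.
$$

The expectation is over $\Omega$ and the noise, and $J$ may depend on $\Omega$. Put

$$
\kappa=q\sqrt\rho,\qquad \ell_*=\sqrt{\log(n\kappa)}/\kappa.
$$

The next result does not require $q$ to be small.

**Theorem 4.1** *For each $p\in(0,1/2)$ there are positive constants $c_0,C_0,c,C$ with the following property. If*

$$
p_+,p_-\ge p,\qquad n\kappa\ge C_0,\qquad w\le c_0\ell_*,\qquad \rho\ge\min\{p,\ \|k\|_\infty\log n\},
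$$

*then $c\,\ell_*/n\le\mathcal R\le C\,\ell_*/n$. The upper bound is attained by a convex regularizer.*

**Proof:** For the lower bound we use a sparse prior, as in [7]. A comparison of two minimizers replaces the usual testing argument. Constants depend only on $p$.

*Step 1: the images.* Put $c_1=p^{3/2}/4$ and $c_0=c_1/16$. For large $C_0$, choose a multiple $\ell$ of 8 in $[c_1\ell_*/2,\,c_1\ell_*]$. Then $w\le\ell/8$. Put $h=\rho\ell^2$ and $m=\lfloor n/\ell\rfloor$. By enlarging $C_0$, we can make $h$ as large as needed and ensure $m\ge\sqrt{n\kappa}$.

Fix $m^2$ disjoint cells of side $\ell$. For a set $A$ of cells, let $x^A$ equal $3/4$ on the central square of side $\ell/2$ of each cell in $A$, and $1/4$ elsewhere. Each square adds at most $\ell$ to the total variation, so $x^A\in\mathcal B$ when $|A|\le m$.

Choose $A$ uniformly among the sets of $m$ cells, and $Q$ uniformly in $A$. Put

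$$
y=Bx^A,\qquad y'=Bx^{A\setminus\{Q\}},\qquad v=y-y',\qquad I=\Omega\cap Q.
$$

Then $v\ge0$ is supported in $I$, and equals $1/2$ on the observed entries of a square of side $\ell/4$.

Let $\mathcal E$ be the event that all column sums of $B$ are at most $\Lambda\rho$, where $\Lambda=\max\{6,1/p\}$. It always holds if $\rho\ge p$. Otherwise it has probability at least $3/4$ by Chernoff's inequality and a union bound. As the row sums are one, $\|B\|_2^2\le\Lambda\rho$ on $\mathcal E$. By Chebyshev's inequality, the event

$$
\mathcal G=\mathcal E\cap\Big\{|I|\le2h,\ \sum_iv_i\ge h/64\Big\}
$$

has probability at least $1/2$.

*Step 2: comparison of two minimizers.* Condition on $(\Omega,A,Q)$. Let $S$ contain each index of $I$ independently with probability $\tau=2q/(2q+p_-)$, independently of $\xi$. Let $\xi'$ equal 1 on $S$ and $\xi$ elsewhere. Produce $f$ from $(y,\xi)$ and $f'$ from $(y',\xi')$, and put

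$$
e=B\hat x(f)-y,\qquad e'=B\hat x(f')-y'.
$$

Adding the two optimality inequalities cancels $J$. With $\varphi_i(t)=|t-f_i'|-|t-f_i|$, we obtain

$$
\sum_{i\in I}\big[\varphi_i(y_i'+e_i')-\varphi_i(y_i+e_i)\big]\le0. \tag{4.15}
$$

For $i\notin S$, the summand is zero if $\xi_i\ne0$, and at least $-2v_i$ if $\xi_i=0$. For $i\in S$, the function $\varphi_i$ is nonincreasing and 2-Lipschitz, and it equals $1-2t$ on $[0,1]$ when $\xi_i=-1$. The summand is then at least $2v_i1_{\{\xi_i=-1\}}-2|e_i|-2|e_i'|$.

Since $\tau p_--(1-\tau)q=\tau p_-/2$, taking expectations in (4.15) gives

$$
\frac{\tau p_-}{2}\sum_iv_i\le\mathbb E\sum_{i\in S}(|e_i|+|e_i'|).
$$

The set $S$ is independent of $e$. Given $\xi'$, an index belongs to $S$ with probability at most $\tau/p_+$. Dividing by $\tau$ and integrating over $\mathcal G$, we find

$$
\frac{p^2h}{256}\le\mathbb E\Big[1_{\mathcal G}\sum_{i\in I}|e_i|\Big]+\mathbb E\Big[1_{\mathcal G}\sum_{i\in I}|e_i'|\Big]. \tag{4.16}
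$$

*Step 3: change of measure.* Let $R=\sup_{\bar x\in\mathcal B}\mathbb E[1_{\mathcal E}\|B(\hat x-\bar x)\|_2^2]$. Given $(\Omega,A,\xi)$, the cell $Q$ is uniform among $m$ cells. By the Cauchy–Schwarz inequality, the first term in (4.16) is at most $\sqrt{2hR/m}$.

On $\mathcal G$, the density of the law of $\xi'$ with respect to that of $\xi$ has second moment at most

$$
(1+\tau^2/p_+)^{2h}\le\exp(8q^2h/p^3)\le\sqrt{n\kappa}\le m.
$$

Given $A\setminus\{Q\}$, the cell $Q$ is uniform among at least $m^2/2$ cells. If $\xi'$ had the law of $\xi$, the expectation of $1_{\mathcal E}\sum_{i\in I}(e_i')^2$ would therefore be at most $2R/m^2$. So the second term in (4.16) is at most $\sqrt m\,\sqrt{4hR/m^2}$.

It follows that $R\ge cmh\ge c'\rho n\ell_*$. Since $\|B\|_2^2\le\Lambda\rho$ on $\mathcal E$, the lower bound is proved.

*Step 4: the upper bound.* Now let $\ell=\lceil C_1\ell_*\rceil$ with $C_1$ large, and put $h=\rho\ell^2$. For large $C_0$ we have $\ell\le n$. Partition the image into rectangles $Q$ with sides in $[\ell,2\ell]$. Let $J(x)=b\langle\mathbf 1,Bx\rangle$ if $x\in[0,1]^N$ is constant on each rectangle, and $J=+\infty$ otherwise. This function is convex.

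Let $x^0$ be the blockwise average of $\bar x$. Poincaré's inequality gives $\|x^0-\bar x\|_1\le C\ell n$. Put $u=\hat x-x^0$, with block values $u_Q\in[-1,1]$. By optimality and (3.7),

$$
\|Bu\|_{\mathcal C}\le\langle\zeta,Bu\rangle+2\|B(x^0-\bar x)\|_{\mathcal C}.
$$

Let $N_Q$ count the clean entries whose kernel support lies inside $Q$, and let $X_Q=\langle\zeta,B1_Q\rangle$. Then $\|Bu\|_{\mathcal C}\ge\sum_QN_Q|u_Q|$ and $\langle\zeta,Bu\rangle\le\sum_Q|X_Q||u_Q|$. Hence

$$
\frac{qh}{16}\sum_Q|u_Q|\le2\|B(x^0-\bar x)\|_{\mathcal C}+\sum_Q\Big[\Big(\frac{qh}{8}-N_Q\Big)_++\Big(|X_Q|-\frac{qh}{16}\Big)_+\Big]. \tag{4.17}
$$

The variable $N_Q$ is binomial with mean at least $qh/4$. The variable $X_Q$ is a sum of independent centered terms bounded by 2, with variance at most $4h$. Chernoff's inequality, (2.5) and the Cauchy–Schwarz inequality bound the expectation of each bracket by $C(qh+\sqrt h)e^{-cq^2h}$. Since $q^2h\ge C_1^2\log(n\kappa)$, this is at most $Cqh/(n\kappa)$.

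The first term on the right of (4.17) has expectation at most $Cq\rho\ell n$, and there are at most $n^2/\ell^2$ rectangles. Thus

$$
\mathbb E\|u\|_1\le4\ell^2\,\mathbb E\sum_Q|u_Q|\le C(\ell n+n/\kappa)\le C'\ell_*n.
$$

Finally, $\|\hat x-\bar x\|_2^2\le\|u\|_1+\|x^0-\bar x\|_1$, because both images take values in $[0,1]$. □

If the first stage keeps every clean entry, then $\kappa^2=(1-\mathtt{NR})(1-\mathtt{RC})$. Without a first stage, $\kappa=1-\mathtt{NR}$.

To compare, discard all entries equal to 0 or 1 and give each pixel the value of the nearest remaining entry, breaking ties by a fixed order of offsets. The offset $z$ has the same law at every pixel, with mean length $O((q\rho)^{-1/2})$. Also, $\|(K\bar x)(\cdot+z)-\bar x\|_1\le C(w+|z|)\mathrm{TV}(\bar x)$, and no entry remains with probability at most $e^{-q\rho n^2}$. This rule therefore has mean square error $O\big((w+(q\rho)^{-1/2})/n\big)$.

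Under the assumptions of Theorem 4.1 and with $w=O((q\rho)^{-1/2})$, every model (1.3) is worse than this rule, in the worst case over $\mathcal B$, by a factor of at least order $\sqrt{\log(n\kappa)/q}$. The factor is unbounded even when the kernel, $\theta$, $\mathtt{NR}$ and $\mathtt{RC}>0$ are fixed.

## 5 Conclusions

We have bounded what any change of regularizer can add to the partial TVL1 model under independent salt-and-pepper noise. In the three settings considered, the $\ell_1$ data term makes $L$ retained entries worth about $(1-\mathtt{RC})^2L$ clean ones. As $\mathtt{RC}\to1$, the constants are sharp for spread-out, nearly equidistant finite families, and for convex families when $B$ has full row rank. The bounds concern minimizers, so a faster solver does not change them.

To go further, one must improve the detection stage, let the regularizer depend on the data, or change the data term, as in [20]. We have not determined the sharp constants for fixed $q$, or whether total variation itself attains the rate of Theorem 4.1.
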